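# Stagewise concavity and the value of feedback in input-constrained robust receding horizon control

Claude

*Autonomous unpublished manuscript*

**Abstract— Active set solvers for closed loop min-max control with an $\mathcal H_\infty$ cost need a disturbance weight $\gamma$ that makes each maximization strictly concave. We ask whether this assumption, imposed at every state, leaves closed loop predictions any advantage over open loop ones. Inputs and disturbances lie in polytopes, the terminal weight is positive definite, and the state matrix satisfies a range condition that holds whenever it is nonsingular. If the disturbance excites an exponentially unstable mode then, for almost every input matrix and all sufficiently long horizons, concavity holds exactly when $\gamma$ exceeds the finite horizon gain of the uncontrolled plant. The closed loop problem is then the open loop problem, which is a single convex quadratic program. For single-input integrator chains of order three or more, with box constraints and a positive definite state weight, feedback lowers the required $\gamma$ by at most a constant factor. For the double integrator with sufficiently small disturbances, it lowers $\gamma$ from order $N^2$ to order $N^{3/2}$ at horizon $N$. No plant admits a larger order of improvement.**

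Keywords: **Dynamic programming, robust control, constrained model predictive control, min-max optimization.**

## I. INTRODUCTION

Min-max predictive control can optimize either over input sequences or over feedback policies. The second choice is usually less conservative and much more expensive [1], [2]. With an $\mathcal H_\infty$ cost, the closed loop problem has a piecewise affine solution if the disturbance weight $\gamma$ makes every maximization strictly concave [3]. Buerger, Cannon and Kouvaritakis [4] use this property to solve the input-constrained problem by Riccati recursions and an active set search, and extend the method to state constraints in [5]. They observe that concavity is hard to verify, and assume that $\gamma$ is large enough [4, Remark 3].

Large values of $\gamma$ have a second effect. Once $\gamma$ exceeds the gain $\bar\gamma_N$ of the uncontrolled plant over the horizon, the game has a saddle point in open loop sequences and dynamic programming is unnecessary. For unconstrained games this is classical, and the closed loop threshold can be far below the open loop one [6]. For a stabilizable unstable plant the first stays bounded in $N$ while the second grows exponentially. Related work bounds the constrained cost from below [7], or treats norm-bounded disturbances with unconstrained inputs [8]. To our knowledge, it has not been determined how much of the gap between the two thresholds survives input constraints.

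This paper answers that question for exponentially unstable plants and for chains of integrators, with concavity required at every state. If the disturbance excites an unstable mode, the ratio of the thresholds tends to one exponentially fast. Under a generic condition on the input matrix they are equal for all large $N$, however small the disturbance set is. Integrator chains behave differently. The ratio is bounded for order three and above, but grows as $\sqrt N$ for the double integrator with small disturbances. A similar division between orders two and three is known for a different problem, global stabilization by saturated linear feedback [9].

## II. PROBLEM STATEMENT

The plant is
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U,\quad w_k\in\mathcal W, \tag{1}$$
where $\mathcal U,\mathcal W$ are compact convex polytopes with the origin in their interiors. We assume throughout that $\operatorname{range}D\subseteq\operatorname{range}A$. Given $Q\succeq0$, $R\succ0$, $P\succ0$ and $\gamma>0$, the problem of [4] is defined by $V_N(x)=\frac12\|x\|_P^2$ and
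$$J_k(x,u,w)=\tfrac12\big(\|x\|_Q^2+\|u\|_R^2-\gamma^2\|w\|^2\big)+V_{k+1}(Ax+Bu+Dw), \tag{2a}$$
$$V_k(x)=\min_{u\in\mathcal U}\max_{w\in\mathcal W}J_k(x,u,w). \tag{2b}$$
By induction each $V_k$ is finite, convex and nonnegative. We treat $P$ as fixed. Remark 11 covers the $\gamma$-dependent Riccati weight used in [4].

*Definition 1:* The level $\gamma$ is *admissible*, written $\gamma\in\Gamma_N$, if $J_k(x,u,\cdot)$ is strictly concave on $\mathcal W$ for all $k<N$, $x\in\mathbb R^n$ and $u\in\mathcal U$.

Stack the inputs and disturbances into $\mathbf u$ and $\mathbf w$, and define the output
$$y=(Q^{1/2}x_0,\dots,Q^{1/2}x_{N-1},P^{1/2}x_N)=T_xx_0+T_u\mathbf u+T_w\mathbf w .$$
The *open loop problem* is
$$\min_{\mathbf u\in\mathcal U^N}\max_{\mathbf w\in\mathcal W^N}\tfrac12\big(\|y\|^2+\|\mathbf u\|_R^2-\gamma^2\|\mathbf w\|^2\big). \tag{3}$$
We compare $\Gamma_N$ with the open loop gain $\bar\gamma_N=\|T_w\|$, and use the Gramians
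$$M_j=\sum_{i<j}(A^i)^TQA^i+(A^j)^TPA^j .$$

Write $\mathbb R^n=\mathcal E_-\oplus\mathcal E_+$ for the invariant subspaces of $A$ belonging to eigenvalues of modulus at most one and greater than one, respectively. Let $\nu$ be the size of the largest Jordan block on the unit circle, with $\nu=0$ if there is none. The letters $c,C$ denote positive constants, independent of $N$ and $\gamma$, which may change from line to line.

## III. OPTIMALITY CONDITIONS AND GENERAL BOUNDS

This section provides the tools for bounding $\gamma$ from below. We first show that an optimal trajectory with saturated inputs and unsaturated disturbances forces $\gamma$ to exceed an open loop gain. After recording bounds valid for all plants, we give a construction that will produce such trajectories.

### A. First and second order conditions

The Karush-Kuhn-Tucker (KKT) conditions of [4] consist of (1) and
$$p_N=Px_N,\qquad p_k=A^Tp_{k+1}+Qx_k, \tag{4a}$$
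$$u_k=\arg\min_{u\in\mathcal U}\big(\tfrac12\|u\|_R^2+p_{k+1}^TBu\big),\qquad w_k=\operatorname{proj}_{\mathcal W}\big(\gamma^{-2}D^Tp_{k+1}\big). \tag{4b}$$
Summing (4a) gives
$$p_0=T_x^Ty,\qquad B^Tp_{k+1}=(T_u^Ty)_k,\qquad D^Tp_{k+1}=(T_w^Ty)_k. \tag{5}$$
The first lemma is a version of [4, Lemma 1].

*Lemma 1:* Let $\gamma\in\Gamma_N$. Then each $V_k$ is continuously differentiable, and the optimal laws $u_k^*(x)$, $w_k^*(x,u)$ are unique and continuous. A trajectory is generated by these laws if and only if it satisfies (4), and then $p_k=\nabla V_k(x_k)$.

*Proof:* Suppose that $V_{k+1}$ is continuously differentiable. The maximizer in (2b) is unique. By Danskin's theorem, $\max_wJ_k$ is therefore differentiable in $(x,u)$, with the gradient of $J_k$ at the maximizer. It is also strictly convex in $u$, so the minimizer is unique and $\nabla V_k(x)=Qx+A^T\nabla V_{k+1}(x^+)$, where $x^+$ is the optimal successor. Uniqueness and compactness give continuity.

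If $p_{k+1}=\nabla V_{k+1}(x_{k+1})$, then (4b) states the first order conditions of a concave maximization and a convex minimization. These are necessary and sufficient, and backward induction completes the proof. □

By (4b), $u_k$ minimizes the linear function $u\mapsto(Ru_k+B^Tp_{k+1})^Tu$ over $\mathcal U$. Call $u_k$ *locked* if it is the only minimizer. An *edge vector* is the difference of two adjacent vertices of $\mathcal U$. Every face other than a vertex contains an edge, so $u_k$ is locked if
$$d^T(Ru_k+B^Tp_{k+1})\ne0\quad\text{for every edge vector }d. \tag{6}$$

*Lemma 2:* Let $\gamma\in\Gamma_N$, and consider an optimal trajectory on which $u_0,\dots,u_{L-1}$ are locked. Let $\mathbf v=(v_0,\dots,v_{L-1})\ne0$ satisfy $w_k\pm\epsilon v_k\in\mathcal W$ for small $\epsilon>0$, and set $\xi_0=0$, $\xi_{k+1}=A\xi_k+Dv_k$. Then
$$\sum_{k<L}\|\xi_k\|_Q^2<\gamma^2\|\mathbf v\|^2 .$$
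If $L=N$, the term $\|\xi_N\|_P^2$ may be added on the left.

*Proof:* The vector $Ru_k+B^Tp_{k+1}$ is the gradient in $u$ of $\max_wJ_k$ at $(x_k,u_k)$. This gradient is continuous in $x$, and the linear functions minimized only at a given vertex form an open set. Hence $u_k^*(x)=u_k$ for $x$ near $x_k$ and $k<L$.

Under the optimal feedback, the disturbances $w_k\pm\epsilon v_k$ therefore produce unchanged inputs and states $x_k\pm\epsilon\xi_k$. For either sign, the first $L$ stage costs plus $V_L(x_L\pm\epsilon\xi_L)$ sum to less than $V_0(x_0)$. The inequality is strict because the maximizer is unique at the first $k$ with $v_k\ne0$. Average the two inequalities and use the convexity of $V_L$, or its quadratic form if $L=N$. □

### B. Bounds for arbitrary plants

Part (i) below is the standard saddle point argument (compare [6]).

*Lemma 3:*

(i) Every $\gamma>\bar\gamma_N$ is admissible. For such $\gamma$, problems (2) and (3) have the same value and optimal trajectory, and both are solved by one convex quadratic program (QP).

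(ii) Every $\gamma\in\Gamma_N$ satisfies $\gamma^2\ge\max_{j<N}\|D^TM_jD\|\ge\bar\gamma_N^2/N$.

(iii) If $\gamma\in\Gamma_N$ and $\gamma<\bar\gamma_N$, then (3) has a strictly larger value than (2) at $x_0=0$.

*Proof:* (i) The cost over any final part of the horizon is convex in the inputs and strongly concave in the disturbances. Its max-min and min-max values are thus equal, and the dynamic programming value lies between them. So $J_k(x,u,\cdot)$ is obtained by minimizing over later inputs and then maximizing over later disturbances. Both operations preserve strong concavity, which proves admissibility.

The saddle point of (3) satisfies (4), and is the optimal trajectory by Lemma 1. Write $\mathcal W^N=\{\mathbf w:G\mathbf w\le\mathbf 1\}$, $H=\gamma^2I-T_w^TT_w$ and $a=T_xx_0+T_u\mathbf u$. Dualizing the maximization in (3) gives the QP
$$\min_{\mathbf u\in\mathcal U^N,\ \eta\ge0}\ \tfrac12\big(\|a\|^2+\|\mathbf u\|_R^2+\|T_w^Ta-G^T\eta\|_{H^{-1}}^2\big)+\mathbf 1^T\eta . \tag{7}$$

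(ii) Put $j=N-1-k$. Since $\mathcal U$ and $\mathcal W$ are bounded, $V_{k+1}(x)=\frac12x^TM_jx+O(\|x\|)$ as $\|x\|\to\infty$. For a unit vector $v$, let $f(s)=V_{k+1}(sDv)-\frac12\gamma^2s^2$. Given $s_0$, choose $x$ with $Ax=s_0Dv$. Near $s_0$, the function $f$ differs from $J_k(x,0,(s-s_0)v)$ by an affine function. Thus $f$ is concave on $\mathbb R$, which forces $\gamma^2\ge v^TD^TM_jDv$. The second inequality holds because the $N$ block columns of $T_w$ have squared norms $\|D^TM_jD\|$.

(iii) The zero trajectory satisfies (4), so $V_0(0)=0$. The maximum in (3) is positive for $\mathbf u\neq0$, by taking $\mathbf w=0$. It is positive for $\mathbf u=0$ because $\gamma<\|T_w\|$. The minimum is attained, so it is positive too. □

### C. Trajectories with small output

Let $\Pi$ be the orthogonal projector onto $\mathcal Y=\operatorname{range}T_x$, and define
$$\beta^2=\max_{\mathbf u\in\mathcal U^N,\ \mathbf w\in\mathcal W^N}\ \|(I-\Pi)(T_u\mathbf u+T_w\mathbf w)\|^2+\|\mathbf u\|_R^2 .$$
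The first term measures the part of the output that no choice of initial state can cancel. It grows only polynomially, even for an unstable plant.

*Lemma 4:* We have $\beta^2\le CN^{2\nu+1}$. For every $\gamma>0$ and $z\in\mathcal Y$, there is a solution of (1) and (4), from some initial state, with
$$\Pi y=z,\qquad \|y-z\|^2+\|\mathbf u\|_R^2\le\beta^2 .$$

*Proof:* Given $\mathbf u$ and $\mathbf w$, choose $x_0$ so that the $\mathcal E_-$ component of the state vanishes at time $0$ and the $\mathcal E_+$ component vanishes at time $N$. Solving forwards on $\mathcal E_-$ and backwards on $\mathcal E_+$ gives $\|x_k\|\le CN^\nu$. This bounds $\beta$.

Next set $y=z+(I-\Pi)(T_u\mathbf u+T_w\mathbf w)$, and compute a new pair $(\mathbf u,\mathbf w)$ from (4b) and (5). This is a continuous map of $\mathcal U^N\times\mathcal W^N$ into itself, so it has a fixed point by Brouwer's theorem. At the fixed point choose $x_0$ with $T_xx_0=z-\Pi(T_u\mathbf u+T_w\mathbf w)$. The resulting trajectory has output $y$ and satisfies (4). □

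## IV. EXPONENTIALLY UNSTABLE PLANTS

In this section the disturbance excites an unstable mode, meaning that $\operatorname{range}D\not\subseteq\mathcal E_-$. Then $\bar\gamma_N\ge\|P^{1/2}A^{N-1}D\|$ grows exponentially. We first show that the difference between the squared thresholds is at most polynomial, and then that it generically vanishes. Let $r>0$ be the radius of a ball about the origin contained in $\mathcal W$.

*Theorem 5:* Suppose that $\operatorname{range}D\not\subseteq\mathcal E_-$. For all sufficiently large $N$, every $\gamma\in\Gamma_N$ satisfies
$$\bar\gamma_N^2-\gamma^2\le7\beta^2/r^2\le CN^{2\nu+1}.$$

*Proof:* Put $\kappa=\beta/r$ and $\sigma=\|\Pi T_w\|$. Since $\mathcal W^N$ contains the ball of radius $r$, we have $\|(I-\Pi)T_w\|\le\kappa$ and hence $\bar\gamma_N^2\le\sigma^2+\kappa^2$. For large $N$ this gives $\sigma>0$, and Lemma 3(ii) gives $\gamma\ge3\kappa$.

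Choose a unit vector $e\in\mathcal Y$ with $\|T_w^Te\|=\sigma$. Apply Lemma 4 to $z=te$, where $t=r(\gamma^2-\kappa^2)/\sigma$. Since $\|T_w^T(y-z)\|\le\kappa\beta=r\kappa^2$,
$$r(\gamma^2-2\kappa^2)\le\|T_w^Ty\|\le r\gamma^2 .$$
The upper bound shows that $\mathbf w=\gamma^{-2}T_w^Ty$. By Lemma 1 the trajectory is optimal, so
$$0\le2V_0(x_0)\le t^2+r^2\kappa^2-r^2(\gamma^2-2\kappa^2)^2/\gamma^2 .$$
Equivalently, $(\gamma^2-\kappa^2)^2/\sigma^2\ge(\gamma^2-\kappa^2)(\gamma^2-4\kappa^2)/\gamma^2$. Therefore
$$\sigma^2\le\gamma^2+\frac{3\kappa^2\gamma^2}{\gamma^2-4\kappa^2}\le\gamma^2+6\kappa^2 ,$$
and the result follows. □

*Theorem 6:* Suppose that $\operatorname{range}D\not\subseteq\mathcal E_-$, and that every edge vector $d$ of $\mathcal U$ satisfies
$$Bd\notin\mathcal E_-,\qquad M_jBd\notin\mathcal E_+^\perp\quad\text{for all }j\ge0. \tag{8}$$
Then, for all sufficiently large $N$,
$$\Gamma_N=(\bar\gamma_N,\infty).$$
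At these horizons, (2) is stagewise strictly concave only when it reduces to the open loop QP (7). For fixed $A,Q,P,\mathcal U$, condition (8) holds for almost every $B$. If $\mathcal E_-=\{0\}$, it holds for every $B$ of full column rank.

*Proof:* Let $\gamma\in\Gamma_N$. We construct an optimal trajectory with all inputs locked and all disturbances interior.

Let $a_{k,d}$ be the output produced from rest by the single input $d$ at time $k$, and put $j=N-1-k$. For $\xi\in\mathcal E_+$, let $z_\xi\in\mathcal Y$ be the output of the free motion in $\mathcal E_+$ with $x_{k+1}=\xi$. This motion decays geometrically backwards from $x_N=A^j\xi$. Thus
$$\|z_\xi\|\le C\|A^j\xi\|\le C\|\xi\|_{M_j},\qquad a_{k,d}^Tz_\xi=\xi^TM_jBd .$$
It follows that $\|\Pi a_{k,d}\|\ge c\mu_j(d)$, where
$$\mu_j(d)=\max_{0\ne\xi\in\mathcal E_+}\frac{\xi^TM_jBd}{\|\xi\|_{M_j}} .$$
By (8), each $\mu_j(d)$ is positive. Split $Bd=b_-+b_+$ along $\mathcal E_-\oplus\mathcal E_+$, so that $b_+\ne0$. Taking $\xi=b_+$ gives $\mu_j(d)\ge\|b_+\|_{M_j}-\|b_-\|_{M_j}$. The first term grows exponentially in $j$ and the second at most polynomially. Hence $\|\Pi a_{k,d}\|\ge c$ uniformly in $N$, $k$ and $d$.

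There are $O(N)$ vectors $a_{k,d}$, and $\dim\mathcal Y\le n$. A uniformly random unit vector $e\in\mathcal Y$ satisfies $|a_{k,d}^Te|\le s$ with probability at most $Cs$. So some $e$ has $|a_{k,d}^Te|\ge c/N$ for all $k,d$. Scaling it gives $z\in\mathcal Y$ with
$$\|z\|\le CN\beta^2,\qquad |a_{k,d}^Tz|\ge3\beta^2\quad\text{for all }k,d .$$

Take the trajectory of Lemma 4 for this $z$. By (5),
$$d^T(Ru_k+B^Tp_{k+1})=a_{k,d}^Tz+\big[a_{k,d}^T(I-\Pi)(y-z)+d^TRu_k\big].$$
Since $d$ is a difference of two points of $\mathcal U$, we have $\|(I-\Pi)a_{k,d}\|^2+\|d\|_R^2\le4\beta^2$. By Cauchy-Schwarz the bracket has modulus at most $2\beta^2$. Thus (6) holds and every input is locked.

Lemma 3(ii) also gives
$$\gamma^{-2}\|T_w^Ty\|\le N(\|z\|+\beta)/\bar\gamma_N .$$
The right side tends to zero, so for large $N$ every $w_k$ is interior to $\mathcal W$. Lemma 2 with $L=N$ now gives $\gamma>\bar\gamma_N$. The converse is Lemma 3(i).

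Finally, (8) excludes $Bd$ from countably many subspaces, none of which contains a nonzero vector of $\mathcal E_+$. This proves the last two assertions. □

*Remark 7:* The obstruction need not involve large initial states. Suppose that $\mathcal E_-=\{0\}$. In the construction above, $x_N$ is polynomially bounded and $\mathbf w$ is exponentially small. Hence $x_0$ is exponentially close to $-\sum_kA^{-k-1}Bu_k$, which lies in the bounded null-controllable set of the undisturbed plant. It need not be robustly stabilizable, however. The theorems do not exclude a smaller $\gamma$ if concavity is required only on a smaller invariant set.

## V. CHAINS OF INTEGRATORS

When all eigenvalues lie on the unit circle, $\beta$ is no longer negligible compared with $\bar\gamma_N$. This section treats the family that contains the example of [4]. Let $e_i$ be the unit vectors, and let $x_{k,i}$ denote the $i$th entry of $x_k$. We take
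$$A=I+\sum_{i<n}e_ie_{i+1}^T,\quad B\in\mathbb R^n,\quad e_n^TB\ne0,\quad D=I,\quad Q\succ0,\quad \mathcal U=[-1,1],\quad\mathcal W=[-\omega,\omega]^n. \tag{9}$$

Here $e_1^TA^ke_i=\binom k{i-1}$ and $\|A^ke_i\|\le C(k+1)^{i-1}$. Bounding the block columns of $T_w$, and testing it on the constant disturbance $e_n$, gives $cN^n\le\bar\gamma_N\le CN^n$. By Lemma 3(ii),
$$\gamma^2\ge cN^{2n-1}\quad\text{for all }\gamma\in\Gamma_N. \tag{10}$$
We also have
$$\sum_{k<L}\|A^k\xi\|^2\ge c\sum_iL^{2i-1}(e_i^T\xi)^2\quad\text{for all }L\ge n. \tag{11}$$
Indeed, after this diagonal scaling, the Gram matrices of the sequences $\binom k{i-1}$, $k<L$, are positive definite. They converge to the Gram matrix of the functions $s^{i-1}/(i-1)!$ on $[0,1]$. Finally, with $p_{k,0}=0$, (4a) reads
$$p_{k+1,i}-p_{k,i}=-p_{k+1,i-1}-e_i^TQx_k. \tag{12}$$

### A. Order three and above

For $n\ge3$, the last costate can start with zero slope and positive curvature. This keeps one disturbance unsaturated for many steps while the input stays saturated.

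*Theorem 8:* Consider (9) with $n\ge3$ and any $\omega>0$. There is $c>0$, depending on $\omega$ and the other data but not on $N$, such that every $\gamma\in\Gamma_N$ satisfies $\gamma\ge c\bar\gamma_N$.

*Proof:* By (10) it suffices to treat large $N$, and we may assume $\gamma\le N^n$. Put $h=N^{2n-2}$ and
$$p_0=he_{n-2}+\tfrac12\gamma^2\omega e_n .$$
Apply Lemma 4 with $z=T_xM_N^{-1}p_0$. By (5) and Lemma 1, this gives an optimal trajectory with initial costate $p_0$. By (11), $\|z\|^2=p_0^TM_N^{-1}p_0\le CN^{2n+1}$, and $\beta^2$ obeys the same bound. Since $p_{k,i}$ is the inner product of $y$ with the free response from $e_i$ at time $k$,
$$\|y\|\le CN^{n+1/2},\qquad |p_{k,i}|\le CN^{n+i}.$$

Let $L=\lfloor\theta N\rfloor$ with $0<\theta<1$. For $k\le L$, (12) and $n\ge3$ give
$$|p_{k,n-2}-h|\le CkN^{2n-3}+C\sqrt k\,N^{n+1/2}\le C\sqrt\theta\,h .$$
Fix $\theta$ so that this is at most $h/2$. For large $N$ we also have $\|Qx_k\|\le h/8$. Summing (12) twice more, we obtain for $k\le L$
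$$\tfrac38kh\le-p_{k,n-1}\le\tfrac{13}8kh,\qquad \tfrac18k^2h\le p_{k,n}-\tfrac12\gamma^2\omega\le2k^2h. \tag{13}$$
Consequently
$$|B^Tp_k|\ge|e_n^TB|\big(\tfrac12\gamma^2\omega+\tfrac18k^2h\big)-C(k+1)h\ge c\gamma^2-Ch .$$
By (10), $\gamma^2\ge cNh$, so this exceeds $R$ for large $N$. Thus $u_0,\dots,u_{L-1}$ are locked.

Set $\tau=\min\{\lfloor\frac13\gamma\sqrt{\omega/h}\rfloor,\lfloor L/2\rfloor\}$. Then $\tau\ge c\gamma N^{1-n}$, and (13) gives $0<p_{k,n}<\gamma^2\omega$ for $k\le\tau$. Hence Lemma 2 applies with $v_k=e_n$ for $k<\tau$ and $v_k=0$ otherwise. The response satisfies $\xi_{k,1}\ge c\tau N^{n-1}$ for $3L/4\le k<L$. Therefore
$$\gamma^2>c\tau N^{2n-1}\ge c\gamma N^n ,$$
which gives $\gamma\ge cN^n\ge c\bar\gamma_N$. □

### B. The double integrator

For $n=2$ and small $\omega$, the last costate crosses the unsaturated band quickly. We prove this by a local energy argument of the kind used for finite time extinction in [10]. In this subsection the constants are also independent of $\omega$.

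Given a solution of (1) and (4), let $k_*$ be the last $k\le N$ with $|B^Tp_k|\ge R$, or $k_*=0$ if there is none. Define
$$t_k=k_*-k+1,\qquad \mathcal S=\{k\le k_*:|p_{k,2}|\le\gamma^2\omega\}.$$

*Lemma 9:* Consider (9) with $n=2$. There is $\omega_0>0$ such that, if $\omega\le\omega_0$ and $\gamma^{-2}\le\omega_0$, every solution of (1) and (4) satisfies
$$\#\{k\in\mathcal S:\tau\le t_k<2\tau\}\le C(1+\gamma^2\omega/\tau^3)\quad\text{for all }\tau\ge1 .$$

*Proof:* Let $\phi(p)=\min\{\|p\|,\|p\|^2\}$ and
$$E_k=\sum_{j=k}^N\big(\|x_j\|^2+\phi(p_j)\big),$$
with $E_k=0$ for $k>N$.

*Step 1: an energy inequality.* Equations (1) and (4a) give
$$x_k^Tp_k=\|x_N\|_P^2+\sum_{j=k}^{N-1}\big(\|x_j\|_Q^2-p_{j+1}^TBu_j-p_{j+1}^Tw_j\big).$$
By (4b), $-p_{j+1}^TBu_j\ge c\phi(B^Tp_{j+1})$ and $p_{j+1}^Tw_j\le2\omega_0\phi(p_{j+1})$. Since $A^{-1}B$ and $A^{-2}B$ are linearly independent, (4a) implies
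$$\|p_j\|\le C\big(|B^Tp_{j+1}|+|B^Tp_{j+2}|+\|x_j\|+\|x_{j+1}\|\big)$$
for $j\le N-2$. For $j\ge N-1$ we have $\|p_j\|\le C(\|x_j\|+\|x_N\|)$. Apply $\phi$ to these bounds and sum, using $\phi(a+b)\le4\phi(a)+4\phi(b)$. This yields $x_k^Tp_k\ge(c-2\omega_0)E_k$. For small $\omega_0\le1$, therefore,
$$E_k\le Cx_k^Tp_k. \tag{14}$$

*Step 2: energy in a window.* Let $2\le L\le N-k+1$ and $F=E_k-E_{k+L}$. For $i<L$ we have $x_{k+i}=A^ix_k+O(L^2)$, so (11) gives
$$|x_{k,1}|+L|x_{k,2}|\le C\big(\sqrt{F/L}+L^2\big). \tag{15}$$
By (12), $p_{k+i,2}=p_{k,2}-ip_{k,1}+O(L^{3/2}\sqrt F)$. Also $\sum_{i<L}\|p_{k+i}\|\le F+L$. If $F\le L^5$, the affine sequence $p_{k,2}-ip_{k,1}$, $i<L$, therefore has mean modulus $O(L^4)$. Hence $|p_{k,2}|+L|p_{k,1}|\le CL^4$. With (14) and (15), this gives a constant $C_1\ge1$ such that
$$E_k-E_{k+L}\le L^5\quad\Longrightarrow\quad E_k\le C_1L^5. \tag{16}$$
For $L>N-k+1$ the implication is trivial.

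*Step 3: duration of saturation.* If $E_k>32C_1$, take the largest $L$ with $C_1L^5<E_k$. Then $2\le L\le E_k^{1/5}$, and (16) gives
$$E_{k+L}\le\Big(1-\frac1{32C_1}\Big)E_k .$$
Summing a geometric series, the energy is at most $32C_1$ after at most $CE_k^{1/5}$ steps. From then on $\|p_j\|^2\le C\phi(p_j)$. So (14) gives $E_j\le C(E_j-E_{j+1})$, and the energy decays geometrically. If $k<k_*$, then $E_k\ge E_{k_*}\ge\phi(p_{k_*})\ge c$. We conclude that
$$t_k\le CE_k^{1/5}\quad\text{for }k<k_*. \tag{17}$$

*Step 4: counting.* Let $k<k_*$ and $t=t_k$. By (15) with $L=t$, and by (17),
$$|x_{k,1}|+t|x_{k,2}|\le C\sqrt{E_k/t}.$$
Inserting this in (14) gives constants $c_1,c_2$ such that
$$|p_{k,1}|+|p_{k,2}|/t\ge2a,\qquad a:=c_1\sqrt{tE_k}\ge c_2t^3 .$$
Suppose that $k\in\mathcal S$ and $\gamma^2\omega\le c_2t^4$. Then $|p_{k,1}|\ge a$. For a sufficiently small fixed $\theta\le\frac12$ and all $i\le\theta t$,
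$$\sum_{j=k}^{k+i-1}\|Qx_j\|\le C\sqrt{\theta tE_k}\le a/4 .$$
By (12), $p_{j,2}$ then moves monotonically on $[k,k+\theta t]$, by at least $a/2$ per step. This window contains at most $1+4\gamma^2\omega/(c_2t^3)$ elements of $\mathcal S$.

If $\tau\ge2$ and $\gamma^2\omega\le c_2\tau^4$, at most $1+1/\theta$ such windows cover the set being counted. In the remaining cases the trivial bound $\tau+1$ suffices. □

*Theorem 10:* Consider (9) with $n=2$. There are $\omega_1,c,C>0$ such that, for all $\omega\le\omega_1$ and $N\ge1$,
$$[CN^{3/2},\infty)\subseteq\Gamma_N\subseteq[cN^{3/2},\infty).$$
Thus $\bar\gamma_N/\inf\Gamma_N$ has order $\sqrt N$, the largest order permitted by Lemma 3(ii).

*Proof:* The second inclusion is (10). For the first, we show that $\gamma\in\Gamma_N$ and $\gamma^2\ge C(N+1)^3$ imply $\gamma\in\Gamma_{N+1}$. The induction starts at $N=0$, where admissibility is vacuous.

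Fix an optimal trajectory of horizon $N$, with its $k_*$ and $\mathcal S$. Perturb its initial state by a small vector $v_0$. Let $\Delta$ denote the resulting change in the optimal trajectory, and put
$$v_{k+1}=\Delta w_k,\qquad \mathbf v=(v_0,\dots,v_N),\qquad X=\sum_{k=0}^N\Delta p_k^Tv_k .$$
The maps in (4b) are projections, so
$$\Delta p_k^Tv_k\ge\gamma^2\|v_k\|^2\quad(k\ge1),\qquad -\Delta p_{k+1}^TB\Delta u_k\ge R(\Delta u_k)^2. \tag{18}$$
By continuity, for small $v_0$ we have $B^T\Delta p_{k+1}=-R\Delta u_k$ for $k\ge k_*$. Likewise $v_{k,2}=0$ for all $k\le k_*$ outside $\mathcal S'=\mathcal S\cup\{0\}$.

Consider any sequence $\hat x_0=v_0$, $\hat x_{k+1}=A\hat x_k+B\hat u_k+v_{k+1}$, with output $\hat y$. By (5),
$$\Delta y^T\hat y=X+\sum_k\Delta p_{k+1}^TB\hat u_k. \tag{19}$$
The choice $\hat{\mathbf u}=\Delta\mathbf u$, together with (18), gives $\|\Delta y\|^2+\|\Delta\mathbf u\|_R^2\le X$.

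Now choose $\hat u_k=0$ for $k<k_*$ and $\hat u_k=K\hat x_k$ for $k\ge k_*$, where $K$ is a fixed stabilizing gain. Then (19) reads $X=\Delta y^T\hat y+R\,\Delta\mathbf u^T\hat{\mathbf u}$. By Cauchy-Schwarz and the stability of $A+BK$,
$$X\le\|\hat y\|^2+\|\hat{\mathbf u}\|_R^2\le C\Big(\|\mathbf v\|^2+\sum_{k\le k_*}\|\hat x_k\|^2\Big). \tag{20}$$

For $k\le k_*$,
$$\|\hat x_k\|\le\sum_{j\le k}|v_{j,1}|+\sum_{j\le k,\ j\in\mathcal S'}t_j|v_{j,2}| .$$
The first sum contributes at most $C(N+1)^2\|\mathbf v\|^2$ to (20). For the second we follow the usual proof of Hardy's inequality. Put $\Theta=(N+1)^3+\gamma^2\omega$. By Lemma 9, at most $C\Theta/\tau^3$ elements $j\in\mathcal S'$ have $\tau\le t_j<2\tau$. Summing over $\tau=2^it_k$, $i\ge0$, gives
$$\sum_{j\le k,\ j\in\mathcal S'}t_j^{5/2}\le C\Theta t_k^{-1/2}.$$
By Cauchy-Schwarz, therefore,
$$\Big(\sum_{j\le k,\ j\in\mathcal S'}t_j|v_{j,2}|\Big)^2\le C\Theta\,t_k^{-1/2}\sum_{j\le k}t_j^{-1/2}v_{j,2}^2 .$$
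Since $\sum_{k=j}^{k_*}t_k^{-1/2}\le2t_j^{1/2}$, summing over $k$ in (20) gives $X\le C\Theta\|\mathbf v\|^2$.

For $\omega$ small and $\gamma^2/(N+1)^3$ large, it follows that $X\le\frac12\gamma^2\|\mathbf v\|^2$. Then (18) yields
$$\big(\nabla V_0(x_0+v_0)-\nabla V_0(x_0)\big)^Tv_0\le\tfrac12\gamma^2\|v_0\|^2 .$$
This holds at every $x_0$ for all sufficiently small $v_0$, and $\nabla V_0$ is continuous. So $V_0-\frac14\gamma^2\|\cdot\|^2$ is concave. A stage placed in front of $V_0$ is thus strictly concave in $w$, and $\gamma\in\Gamma_{N+1}$. □

*Remark 11:* In [4] the terminal weight is the unconstrained $\mathcal H_\infty$ Riccati solution $P(\gamma)$. Suppose that $(A,B)$ is stabilizable and $(Q,A)$ is observable. Then $P(\gamma)\succeq P_{LQ}\succ0$ and $P(\gamma)\to P_{LQ}$ as $\gamma\to\infty$, where $P_{LQ}$ is the linear-quadratic solution [6]. Lemma 3(ii) forces admissible levels to tend to infinity with $N$ in Theorems 5, 6, 8 and 10.

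The constants in these theorems are uniform for $P$ near $P_{LQ}$. This is because $P$ enters only through eigenvalue bounds and finitely many of the continuous quantities $\mu_j(d)$. The theorems therefore apply to $P=P(\gamma)$, with $\bar\gamma_N$ evaluated at $P(\gamma)$ and with (8) required at $P_{LQ}$. The assertion about almost every $B$ is made only for fixed $P$.

## VI. NUMERICAL EXAMPLE

The example of [4] is (9) with $n=2$, $B=\frac12[1\ \ 1]^T$, $Q=I$, $R=1$, $\omega=0.1$, $N=4$ and
$$P=\begin{bmatrix}2.422&1.160\\1.160&3.770\end{bmatrix},\qquad\gamma^2=80 .$$
By successive Schur complements, $\gamma>\bar\gamma_4$ holds exactly when the matrices
$$Z_4=P,\qquad Z_k=Q+A^T(Z_{k+1}^{-1}-\gamma^{-2}I)^{-1}A$$
satisfy $Z_k\prec\gamma^2I$ for $k=4,3,2,1$. Their largest eigenvalues are $4.44$, $11.73$, $28.61$ and $79.99$. The level chosen in [4] is thus the open loop threshold, to the accuracy with which $P$ is reported. With the printed data, that example is solved by the QP (7).

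The active set responsible for this threshold does occur. Solving (1) and (4) backwards from $x_4=(0.1,0.4)$ gives $x_0\approx(-4.07,2.20)$. Along this trajectory $B^Tp_1,\dots,B^Tp_4$ are approximately $1.46$, $2.13$, $1.81$ and $1.17$, so every input is locked. No disturbance entry exceeds $0.076$ in modulus, so every disturbance is interior.

## VII. CONCLUSIONS

Stagewise concavity at every state is a much stronger requirement with bounded inputs than without them. For generic plants whose disturbance excites an exponentially unstable mode, it holds at long horizons only when the closed loop problem is already an open loop QP. Among the integrator chains (9), feedback gains at most a constant factor in $\gamma$ for order three and above. It gains the largest possible order, $\sqrt N$, for the double integrator with small disturbances.

Two questions remain. We have not computed the disturbance bound $\omega_1$, and do not know whether Theorem 10 covers the value $\omega=0.1$ of [4]. The exact threshold for concavity on a prescribed robustly invariant set is also open.
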